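# The Statistical Cost of Ranking Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking differential privacy hides the position of any one item in a user's ranking. We determine what this guarantee costs in learning the preferences of a population. For every function $f$ of the relative order of $k$ items, we find the minimax risk of estimating its mean on all $k$-tuples of $m$ items from $n$ non-interactive reports. The rates hold for all $n$, $m$ and $\epsilon\le1$, up to constants depending only on $f$. For fixed $\epsilon$, privacy multiplies the required sample size by $(\log m)^{2r}$, where $r$ is the degree of $f$ as a polynomial in pairwise comparisons. The Mallows mechanism, in contrast, needs at least order $m^{2r}$ users. There is a phase transition at $\epsilon=m^{-1/2}$, below which every mechanism pays polynomially in $m$. A single mechanism is optimal for all $f$ of a given order $k$, and it gives unbiased estimates for each user. The lower bounds rest on a decoupling inequality for arbitrary private channels. For pointwise risk and large samples, they extend to fully interactive protocols.

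## 1 Introduction

A platform that collects rankings wants to answer questions about its users. What fraction prefer one item to another? Which item would be chosen from a given assortment? Are two preferences correlated? Each question concerns the relative order of a few items, but the items of interest are seldom known when the data are collected.

Xu, Sun and Cheng (2023) proposed $\epsilon$-ranking differential privacy ($\epsilon$-ranking DP), under which relocating one item changes the probability of any report by a factor of at most $e^\epsilon$. They showed that sampling from a Mallows model meets this requirement and retains more concordant pairs than Laplace noise. Their learning bounds depend on $m^2/(n\epsilon^2)$, where $n$ is the number of users and $m$ the number of items. This leaves open how much of the loss is due to the privacy notion and how much to the mechanism.

Related work falls into two groups. The first concerns private ranking data. Hay et al. (2017) and Alabi et al. (2022) studied rank aggregation when the whole ranking is protected. Xu, Sun and Cheng (2024), Cai et al. (2025) and Xia and Gu (2026) studied scores and ranks inferred from private pairwise comparisons. Chen et al. (2026) used single-item relocation as the neighboring relation and optimized the scores of an exponential mechanism that releases a top set. The second group concerns other kinds of data. Ghazi et al. (2022) developed algorithms for per-attribute privacy in the central model. Amorino and Gloter (2023) found an effective sample size of $n\epsilon^{2s}$ for joint features of $s$ coordinates that are privatized *separately*. Logarithmic costs for locally private threshold queries appear in Edmonds et al. (2020) and Liu et al. (2026). These results do not determine the cost of ranking DP. Moving one item shifts the ranks of many others, which obstructs coordinatewise mechanisms. A mechanism may also process all items jointly, which obstructs coordinatewise lower bounds.

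In this paper, we determine the cost for every statistic of the relative order of a fixed number of items. Every such statistic is a linear combination of basic ones. A basic statistic that makes $r$ comparisons among $s$ items inflates the minimax squared error by a factor of order

$$
\frac{m^{s-1}}{\epsilon^2}\quad\text{if }\epsilon^2m\le1,
\qquad\qquad
\frac{\log^{2r}(e\epsilon^2m)}{\epsilon^{2s}}\quad\text{if }\epsilon^2m\ge1 .
$$

A general statistic costs as much as its most expensive term (Theorem 2). For example, at constant $\epsilon$, order $\alpha^{-2}\log^3m$ users are necessary and sufficient to learn all pairwise preferences to a small accuracy $\alpha$. For all choice probabilities in assortments of size $k$, the order is $\alpha^{-2}\log^{2k-1}m$.

The result has three ingredients. First, we construct a mechanism from a hidden Poisson process on the rank axis. It estimates every comparison without bias, including comparisons of adjacent items. Second, we prove that on a typical tuple of items, a joint private channel is no more informative than separate channels, up to an explicit error. Third, we construct hard populations in which items form nested clusters at many scales. Here we borrow the Hilbert kernel from work on triangular truncation and the greater-than matrix (Kwapień and Pełczyński, 1970; Srinivasan and Yehudayoff, 2023). Charikar and Krauthgamer (2006) used the same kernel to embed the relocation metric into $\ell_1$.

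Section 2 sets up the problem. Section 3 presents the mechanism and compares it with the Mallows mechanism. Section 4 develops the tools for the lower bounds, and Section 5 states the minimax rates. Section 6 summarizes the results and their limits. All proofs are in the Supplementary Materials.

### 1.1 Notation

Write $[n]=\{1,\dots,n\}$, and let $\Upsilon(k)$ be the set of permutations of $[k]$. The item set $\Omega$ has $m\ge k\ge2$ elements, and $0<\epsilon\le1$ throughout. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $k$ and the statistic $f$, unless stated otherwise. Function norms on $[0,1)^s$ refer to Lebesgue measure.

## 2 Preliminaries

### 2.1 Ranking Differential Privacy

A ranking is a bijection $\phi:\Omega\to[m]$, with smaller ranks preferred. Two rankings are *neighbors* if they induce the same order after some item is deleted.

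**Definition 1** (Xu, Sun and Cheng, 2023). A mechanism with output density $Q(y\mid\phi)$ satisfies $\epsilon$-ranking DP if $Q(y\mid\phi)\le e^\epsilon Q(y\mid\phi')$ for all outputs $y$ and all neighbors $\phi,\phi'$.

The original definition takes the output to be a ranking. We allow any output space, so our lower bounds cover synthetic rankings as a special case.

Users $u\in[n]$ hold independent rankings $\phi_u$ from an unknown distribution $P$. In a *non-interactive protocol*, they independently apply $\epsilon$-ranking DP mechanisms. These may depend on the user and on public randomness that is independent of the data.

In an *interactive protocol*, users may be queried adaptively and repeatedly, and the whole transcript must be private for each user. Grouping the messages by sender, the transcript has density $\prod_uQ_u(y\mid\phi_u)$, where each factor obeys the inequality in Definition 1.

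### 2.2 Ranking Statistics and Their Degrees

For a tuple $I=(i_1,\dots,i_k)$ of distinct items, let $\phi_I\in\Upsilon(k)$ be their relative order, so that $\phi_I(a)<\phi_I(b)$ exactly when $\phi(i_a)<\phi(i_b)$. A *ranking statistic* is a function $f:\Upsilon(k)\to\mathbb R$. The targets of estimation are $\theta_{f,I}(P)=\mathbb E_Pf(\phi_I)$. The pointwise and uniform minimax risks are

$$
\mathcal R_{\rm pt}=\inf\sup_P\max_I\mathbb E\big(\hat\theta_I-\theta_{f,I}(P)\big)^2,
\qquad
\mathcal R_{\rm unif}=\inf\sup_P\mathbb E\max_I\big(\hat\theta_I-\theta_{f,I}(P)\big)^2 .
$$

The infima run over non-interactive protocols and estimators. In both risks, the same reports must serve every tuple.

We use a basis of statistics indexed by $\tau\in\Upsilon(k)$. Write each cycle of $\tau$ with its least element first, and put

$$
\chi_\tau(\pi)=\prod_{\text{cycles }(a_1\cdots a_b)\text{ of }\tau}\mathbf 1\{\pi(a_1)<\dots<\pi(a_b)\}.
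$$

Let $s(\tau)$ be the number of elements moved by $\tau$. Let $r(\tau)$ be $k$ minus the number of cycles, fixed points included. Then $\chi_\tau$ is a product of $r(\tau)$ comparisons among $s(\tau)$ items.

**Lemma 1.** *Every statistic has a unique expansion $f=\sum_\tau f_\tau\chi_\tau$. For $f\neq0$, the number $r(f)=\max\{r(\tau):f_\tau\ne0\}$ is the least degree of a polynomial in the comparisons $\mathbf 1\{\pi(a)<\pi(b)\}$ that equals $f$.*

Lemma 1 is classical. The degree is that of Varchenko and Gelfand (1987), and the basis and its dual are familiar from free Lie algebras and configuration spaces (Reutenauer, 1993; Sinha, 2006). We include a proof because the lower bounds use its construction.

Call $\tau$ *maximal* for $f$ if $f_\tau\ne0$ and no $\tau'$ with $f_{\tau'}\ne0$ has $s(\tau')\ge s(\tau)$ and $r(\tau')\ge r(\tau)$ with at least one strict inequality.

**Definition 2** (Privacy cost). Put $\Lambda=\log(e\epsilon^2m)$. For $\tau\ne\mathrm{id}$ and nonconstant $f$, define

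$$
V_\tau=\begin{cases}\epsilon^{-2}m^{s(\tau)-1},&\epsilon^2m\le1,\\ \epsilon^{-2s(\tau)}\Lambda^{2r(\tau)},&\epsilon^2m\ge1,\end{cases}
\qquad
V_f=\max\{V_\tau:\tau\ne\mathrm{id},\ f_\tau\ne0\}.
$$

The two expressions agree at $\epsilon^2m=1$. Both are nondecreasing in $s$ and $r$, so the maximum is attained at a maximal $\tau$.

## 3 Unbiased Reports under Ranking Differential Privacy

### 3.1 Privacy-Preserving Reports

Set

$$
\delta=\frac{\epsilon}{80k^5},\qquad q=\lceil\delta^{-2}\rceil,\qquad t_0=\frac1m,\qquad t_1=\frac1m+\log\frac q{q-1},\qquad\lambda=e\log\frac{t_1}{t_0}.
$$

For $w\in[-1,1]$, let $\mathrm{RR}(w)$ be a random sign with mean $\delta w$. This is randomized response (Warner, 1965).

A *layer* for the ranking $\phi$ consists of two independent parts.

- **Marks (private).** Draw $T$ from the density proportional to $1/t$ on $[t_0,t_1]$. Draw a Poisson process of intensity $T$ on $\mathbb R$, and give its points independent uniform signs. Let $S_i^+$ and $S_i^-$ be the signs of the nearest points to the right and left of $\phi(i)$. Put
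$$A_i=e^{-\phi(i)/m}S_i^+,\qquad B_i=e^{\phi(i)/m-1}S_i^-.$$
- **Colors (public).** Give the items independent uniform colors in $[q]$. Define the private *link* $L_{ij}$ to be $1$ if $j$ is the first item after $i$ in $\phi$ that has the color of $i$, and $0$ otherwise.

**Lemma 2.** *For every ranking $\phi$ and all $i\ne j$,*

$$
\mathbb E\big[\lambda A_iB_j+(q-1)L_{ij}\big]=\mathbf 1\{\phi(i)<\phi(j)\}.
$$

Marks account for comparisons between distant items, and links account for items within about $q$ positions of each other. Multiplying the identity over independent layers represents a chain of comparisons. The following algorithm releases the factors of that product.

---

**Algorithm 1: Unbiased Private Report**

**Input:** a ranking $\phi$, the order $k$ and the privacy level $\epsilon$.

**If $m<q$:** For each $s=2,\dots,k$, publicly draw a uniform family of $\lfloor m/s\rfloor$ disjoint $s$-subsets of $\Omega$. For each subset and each of its orderings, release $\mathrm{RR}$ of the indicator that $\phi$ induces that ordering.

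**If $m\ge q$:** For each $b=2,\dots,k$, release $k$ independent *chain reports* of length $b$, each generated as follows.

1. Draw independent layers $l=1,\dots,b-1$, indicated by superscripts. Put $B^0_j=A^b_j=1$.
2. For $1\le\alpha\le\beta\le b$, call a sequence $(j_\alpha,\dots,j_\beta)$ of distinct items *admissible* if $j_l$ and $j_{l+1}$ have the same color in layer $l$ for all $\alpha\le l<\beta$.
3. For every $\alpha,\beta$ and every admissible sequence, release $Y_{\alpha\beta}(j_\alpha,\dots,j_\beta)=\mathrm{RR}(W)$, where
$$W=B^{\alpha-1}_{j_\alpha}\Big(\prod_{l=\alpha}^{\beta-1}L^l_{j_lj_{l+1}}\Big)A^\beta_{j_\beta}.$$

All calls to $\mathrm{RR}$ use independent randomness.

---

The report consists of $O(m^k)$ signs. Its privacy does not follow from a sensitivity bound, because relocating one item may push many other items across Poisson points. The next lemma shows that this shift is almost invisible once the hidden process is averaged out.

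**Lemma 3.** *Let $0<t\le\eta\le1/2$, and take a Poisson process of intensity $t$ with independent uniform signs. Define the state of a location as the pair of signs of the nearest points on its two sides. Let $F$ be a positive function of $N$ states such that changing one state changes $\log F$ by at most $\eta$. For $p\in[N+1]$, let $\mathbb E_pF$ be its mean when the states are read, in order, at $[N+1]\setminus\{p\}$. Then*

$$
|\log\mathbb E_pF-\log\mathbb E_{N+1}F|\le16\eta .
$$

The bound does not depend on $N$, so no privacy budget is spent on the number of shifted items.

**Theorem 1.** *Algorithm 1 has the following properties.*

1. *It satisfies $\epsilon$-ranking DP.*
2. *For every nonconstant $f$ and every tuple $I$, there is a function $Z_{f,I}$ of the report and the public randomness such that, for every ranking $\phi$,*
$$
\mathbb E[Z_{f,I}\mid\phi]=f(\phi_I),\qquad\mathbb E[Z_{f,I}^2\mid\phi]\lesssim V_f,\qquad|Z_{f,I}|\lesssim V_f .
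$$

Unbiasedness holds for each user separately. Hence $Z_{f,I}$ can replace $f(\phi_I)$ in any empirical risk that is linear in it, such as a pairwise personalized ranking loss, without changing the population risk.

### 3.2 Comparison to the Mallows Mechanism

The mechanism of Xu, Sun and Cheng (2023) outputs a ranking $\tilde\phi$ with probability proportional to $\exp\{\epsilon\,\mathrm{con}(\phi,\tilde\phi)/(m-1)\}$, where $\mathrm{con}$ counts concordant unordered pairs.

**Lemma 4.** *Let $f$ be nonconstant and fix a tuple $I$. Every estimator of $\theta_{f,I}$ based on $n$ Mallows reports has worst-case mean squared error*

$$
\gtrsim\min\{1,\ (m/\epsilon)^{2r(f)}/n\}.
$$

Since $s(\tau)\le2r(\tau)$, we have $(m/\epsilon)^{2r(f)}\gtrsim mV_f$. The Mallows mechanism therefore loses a factor of order at least $m$ in sample size for every nonconstant statistic. At constant $\epsilon$, it needs polynomially many users where polylogarithmically many suffice.

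Mallows reports can also reverse a majority. Take $m=3$ and $g=e^{-\epsilon/2}$. For an adjacent pair, the probability of keeping its order exceeds that of reversing it by $(1-g)/(1+g)$. For the two extreme items, this difference is multiplied by $(1+3g+g^2)/(1+g+g^2)>3/2$. Suppose $3/5$ of the users list the items as $1,2,3$ and the rest list them as $2,3,1$. Then item 1 beats item 2 in the true rankings and loses to it in the reports. Thus the majority-preservation claim in Theorem 1(1) of the January 2023 paper does not hold for every population. We do not use that claim.

## 4 Limits of Inference from Private Rankings

For the lower bounds, we generate rankings by sorting scores $x\in[0,1)^\Omega$. Changing one score relocates at most one item. If the scores are independent and uniform, their posterior density $\mu$ given a private report therefore satisfies

$$
\mu(x)\le e^\epsilon\mu(x')\quad\text{whenever $x,x'$ differ in one coordinate.}\tag{1}
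$$

Call $H\in L^2([0,1)^s)$ *canonical* if its integral in each variable vanishes. Define

$$
\|H\|_\square=\sup_{\|g_a\|_\infty\le1}\Big|\int H(z)\prod_{a=1}^sg_a(z_a)\,dz\Big| .
$$

**Lemma 5** (Decoupling). *Let $\mu$ be a probability density on a finite product of unit intervals that satisfies (1). Let $\Omega_1,\dots,\Omega_s$ be disjoint sets of $N$ coordinates each. For every canonical $H$,*

$$
\Big(\frac1{N^s}\sum_{I\in\Omega_1\times\dots\times\Omega_s}\big(\mathbb E_\mu H(x_I)\big)^2\Big)^{1/2}
\le(2\epsilon)^s\|H\|_\square+2\epsilon\Big[\Big(2\epsilon+\frac2{\sqrt N}\Big)^{s-1}-(2\epsilon)^{s-1}\Big]\|H\|_2 .
$$

The first term is the bound one would get if every score were privatized separately. The second bounds the gain from joint processing. When $\epsilon^2N\ge1$, its coefficient is smaller than that of the first by a factor of order $\epsilon\sqrt N$. This is the source of the phase transition.

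It remains to find a perturbation that changes the mean of $f$ but has small $\square$-norm. Let $\pi(x)\in\Upsilon(k)$ be the relative order of $x\in[0,1)^k$.

**Lemma 6.** *Let $\tau\ne\mathrm{id}$ be maximal for $f$. There is $K_0=K_0(f)\ge3$ such that, for every $K\ge K_0$, some canonical function $H$ of the coordinates moved by $\tau$ satisfies*

$$
\|H\|_1=1,\qquad\Big|\int_{[0,1)^k}H(x)f(\pi(x))\,dx\Big|\gtrsim1,\qquad\|H\|_\square\lesssim(\log K)^{-r(\tau)},\qquad\|H\|_\infty\lesssim K^{2k^2}.
$$

Each comparison is spread over about $\log K$ scales and contributes one logarithm. Lemma 5 permits $K$ to be a small power of $\epsilon^2m$.

## 5 Minimax Rates in Preference Estimation

We can now state the main result.

**Theorem 2.** *For every nonconstant $f:\Upsilon(k)\to\mathbb R$ and all $n\ge1$, $m\ge k$ and $0<\epsilon\le1$,*

$$
\mathcal R_{\rm pt}\asymp\min\Big\{1,\frac{V_f}n\Big\},
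\qquad
\mathcal R_{\rm unif}\asymp\min\Big\{1,\frac{V_f\log m}n\Big\}.
$$

*Algorithm 1 attains both rates for all such $f$ simultaneously.*

The table gives some examples.

| Statistic | Expansion | $V_f$ if $\epsilon^2m\le1$ | $V_f$ if $\epsilon^2m\ge1$ |
|---|---|---|---|
| Pairwise preference | $\chi_{(12)}$ | $m/\epsilon^2$ | $\Lambda^2/\epsilon^4$ |
| Cyclic orientation of a triple | $\chi_{(12)}+\chi_{(23)}-\chi_{(13)}$ | $m/\epsilon^2$ | $\Lambda^2/\epsilon^4$ |
| Two disjoint preferences jointly | $\chi_{(12)(34)}$ | $m^3/\epsilon^2$ | $\Lambda^4/\epsilon^8$ |
| First choice among $k$ items | sum of $\chi_\tau$ over $k$-cycles | $m^{k-1}/\epsilon^2$ | $\Lambda^{2k-2}/\epsilon^{2k}$ |
| Complete order of $k$ items | $\chi_{(12\cdots k)}$ | $m^{k-1}/\epsilon^2$ | $\Lambda^{2k-2}/\epsilon^{2k}$ |

In particular, no nonconstant statistic has a pointwise rate free of $m$. Also, first choices are as hard to learn as complete orders.

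For large samples, interaction does not improve the pointwise rate.

**Theorem 3.** *Let $f$ be nonconstant, $0<\zeta\le1$ and $n\ge(1+\epsilon^2m)^\zeta V_f$. Every interactive protocol and estimator satisfy*

$$
\sup_P\max_I\mathbb E\big(\hat\theta_I-\theta_{f,I}(P)\big)^2\ge c\,V_f/n,
$$

*where $c>0$ depends only on $f$ and $\zeta$.*

Although a single report is not a ranking, the pooled reports can be turned into synthetic rankings.

**Corollary 1.** *From the $n$ reports of Algorithm 1 one can construct a distribution $\hat P$ on rankings such that, for every nonconstant $f:\Upsilon(k)\to\mathbb R$,*

$$
\sup_P\mathbb E\max_I\big(\theta_{f,I}(\hat P)-\theta_{f,I}(P)\big)^2\lesssim\mathcal R_{\rm unif}.
$$

Any number of rankings can be drawn from $\hat P$ at no further privacy cost. This one synthetic population is rate-optimal for all statistics of $k$ items. We do not claim that $\hat P$ can be computed efficiently.

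## 6 Summary

The cost of ranking DP for a statistic is set by two counts attached to each of its terms. When $\epsilon^2m\ge1$, each item costs $\epsilon^{-2}$ and each comparison costs $\log^2(e\epsilon^2m)$. Below this threshold, randomized response on random disjoint subsets is optimal. These are results about rates: the constants are large, and their dependence on $k$ is not optimized. We have not determined the rates when $\epsilon$ grows with $m$. For interactive protocols, the uniform risk and the small-sample pointwise risk remain open.

---

# Supplementary Materials

**Proof of Lemma 1:** Given $\tau$, construct a random order $\Pi_\tau$ of $[k]$. Arrange the cycles of $\tau$, fixed points included, as consecutive blocks in uniformly random order. Within the block of $(a_1\cdots a_b)$, start from $a_1$. For $l=2,\dots,b$, draw an independent uniform sign, and put $a_l$ after all of $a_1,\dots,a_{l-1}$ if the sign is $+$ and before all of them otherwise. There are $r(\tau)$ signs in total. Let $\sigma$ be their product, and define

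$$
D_\tau g=\mathbb E[\sigma\,g(\Pi_\tau)].
$$

This vanishes if there is a sign on which $g(\Pi_\tau)$ does not depend. A comparison within a cycle depends on exactly one sign, and a comparison across cycles depends on none. We obtain three facts.

(a) $D_\tau$ annihilates every product of fewer than $r(\tau)$ comparisons.

(b) $D_\tau\chi_{\tau'}=0$ if $\tau'$ fixes an element moved by $\tau$. Indeed, after deleting $a_l$ with $l\ge2$, the remaining order does not depend on the sign of $a_l$. After deleting $a_1$, it does not depend on the sign of $a_2$.

(c) If $r(\tau')=r(\tau)$, then $D_\tau\chi_{\tau'}=2^{-r(\tau)}\mathbf 1\{\tau'=\tau\}$. A nonzero value requires every comparison in $\chi_{\tau'}$ to lie within a cycle of $\tau$. Since the numbers of cycles agree, the cycles of $\tau$ and $\tau'$ then have the same underlying sets. Now $\chi_{\tau'}(\Pi_\tau)=1$ puts the least element first in every block. This forces all signs to be $+$, and hence $\tau'=\tau$.

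Suppose $f=\sum f_{\tau'}\chi_{\tau'}$ and $\tau$ is maximal for these coefficients. A term not annihilated by (a) or (b) has $r(\tau')\ge r(\tau)$ and $s(\tau')\ge s(\tau)$. Maximality gives $r(\tau')=r(\tau)$, so (c) yields

$$
D_\tau f=2^{-r(\tau)}f_\tau\ne0.\tag{2}
$$

Thus the $k!$ functions $\chi_\tau$ are linearly independent and form a basis. The expansion has degree $r(f)$. Applying (a) and (2) to a maximal $\tau$ with $r(\tau)=r(f)$ excludes any smaller degree. ∎

**Proof of Lemma 2:** Put $d=\phi(j)-\phi(i)$. The signs $S_i^+$ and $S_j^-$ belong to the same point exactly when $d>0$ and there is exactly one point between $\phi(i)$ and $\phi(j)$. Otherwise their product has conditional mean zero. For $d<0$, both terms of the lemma therefore have mean zero. For $d>0$,

$$
\lambda\,\mathbb E[A_iB_j]=e^{d/m}\int_{t_0}^{t_1}td\,e^{-td}\,\frac{\mathrm dt}t=1-(1-1/q)^d .
$$

Moreover, $(q-1)\mathbb EL_{ij}=(q-1)q^{-1}(1-1/q)^{d-1}=(1-1/q)^d$. The two terms sum to one. ∎

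**Proof of Lemma 3:** Write $\mathbb E_*=\mathbb E_{N+1}$, under which the states are read at $1,\dots,N$. Put $w=\lceil1/\eta\rceil$ and $\mathcal J=(p-1,p-1+w]$. Let $M$ be the number of points in $\mathcal J$.

*Step 1: removing the gap.* In the model defining $\mathbb E_p$, apply the increasing map that fixes $(-\infty,p-1]$, shrinks $(p-1,p+w]$ linearly onto $\mathcal J$, and subtracts one thereafter. This preserves all states. The image process has intensity $t(1+1/w)$ on $\mathcal J$ and $t$ elsewhere. Its density with respect to the homogeneous process is

$$
e^{-t}(1+1/w)^M\in[e^{-t},e^{\eta M}].
$$

The $l$-th reading location is mapped to $l$, except when $l=p-1+j$ with $1\le j<w$. In that case it is mapped to $l+(w-j)/(w+1)$. The intervals between these locations and the corresponding integers are disjoint subsets of $\mathcal J$. Moving the locations back to $1,\dots,N$ thus changes at most $M$ states. Hence

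$$
e^{-t}\,\mathbb E_*[Fe^{-\eta M}]\le\mathbb E_pF\le\mathbb E_*[Fe^{2\eta M}].\tag{3}
$$

*Step 2: controlling $M$.* Condition on the signed process outside $\mathcal J$, on $\min\{M,2\}$, and on the signs of the first and last points in $\mathcal J$, if any. This determines all states outside $\mathcal J$. At most $w$ states remain, so $F$ varies by a factor of at most $e^{\eta w}\le e^2$.

If $M\ge2$, the conditional law of $M-2$ has weights proportional to $(tw)^j/(j+2)!$. Their ratio to the Poisson weights $(tw)^j/j!$ decreases in $j$. In every case, then, $M$ is conditionally stochastically dominated by $2+\mathrm{Poisson}(tw)$. Since $tw\le2$,

$$
\mathbb E_*[Fe^M]\le e^2e^{2+2(e-1)}\,\mathbb E_*F\le e^8\,\mathbb E_*F .
$$

Apply Jensen's inequality under the probability measure with density $F/\mathbb E_*F$, using the concave function $z^{2\eta}$ and the convex function $z^{-\eta}$. This gives

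$$
\mathbb E_*[Fe^{2\eta M}]\le e^{16\eta}\,\mathbb E_*F,\qquad\mathbb E_*[Fe^{-\eta M}]\ge e^{-8\eta}\,\mathbb E_*F .
$$

Together with (3) and $t\le\eta$, this proves the lemma. ∎

**Proof of Theorem 1:** The probability that $\mathrm{RR}(w)=y$ is $(1+\delta yw)/2$. Its logarithm is $2\delta$-Lipschitz in $w\in[-1,1]$.

*The case $m<q$.* Relocating an item changes at most two indicators for each $s$. The privacy loss is at most $4k\delta\le\epsilon$.

Fix $\tau\ne\mathrm{id}$ and put $s=s(\tau)$. The set $\{i_a:\tau(a)\ne a\}$ belongs to the public family with probability $p_s=\lfloor m/s\rfloor/\binom ms\gtrsim m^{1-s}$. If it does, sum the released signs over its orderings with $\chi_\tau=1$ and divide by $\delta p_s$. Otherwise output zero. This estimator is unbiased for $\chi_\tau(\phi_I)$. Its second moment and absolute value are $O(m^{s-1}/\epsilon^2)$. This is $O(V_\tau)$, because $\epsilon^2m\lesssim1$.

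*The case $m\ge q$: privacy.* Consider one chain report of length $b$. Fix the colors, the intensities and the output $y$. Fix also a ranking $\phi$ and an item $i$, and let $\psi:\Omega\setminus\{i\}\to[m-1]$ be the induced ranking. Given the Poisson processes, the likelihood of $y$ is the product of $(1+\delta y_eW_e)/2$ over the released entries $e$.

Define $F$ by the same product with two changes. Entries containing $i$ get $W_e=0$. In all other entries, the links and exponential weights are computed from $\psi$ instead of $\phi$, keeping $m$ in the exponents. We regard $F$ as a function of the states $(S_j^-,S_j^+)$ of the items $j\ne i$ in all layers. As such, it depends on $\phi$ only through $\psi$.

Call a sequence *linked* if all links in its entry equal one. In each layer, an item has at most one successor and one predecessor. For fixed $(\alpha,\beta)$, a linked sequence is therefore determined by the item in any one slot.

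Deleting $i$ destroys only links at $i$ and creates at most one link per layer. So for each of the at most $b^2$ pairs $(\alpha,\beta)$:

- At most $2b$ sequences are linked under exactly one of $\phi$ and $\psi$. Each of their entries changes by at most $1$.
- At most $m$ sequences are linked under both. Each of their entries changes by at most $2/m$, because $|\phi(j)-\psi(j)|\le1$.

Consequently, the log-likelihood differs from $\log F$ by at most $2\delta b^2(2b+2)\le6b^3\delta$.

One state in layer $l$ enters only entries with $\beta=l$ or $\alpha=l+1$, and hence at most $b$ linked entries. Changing it changes $\log F$ by at most $\eta=4b\delta$. Every intensity is at most $t_1\le1/q+1/(q-1)\le3\delta^2\le\eta$. Apply Lemma 3 to each layer in turn, with $N=m-1$ and $p=\phi(i)$. This replaces the reading locations $\phi(j)$ by $\psi(j)$ and changes $\log\mathbb EF$ by at most $64b^2\delta\le32b^3\delta$ in total.

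Thus the log-probability of $y$ is within $38b^3\delta$ of a quantity that depends on $\phi$ only through $\psi$. Neighbors obtained by relocating $i$ share $\psi$, so their log-probabilities differ by at most $80k^3\delta$. Averaging over the intensities preserves this bound. There are fewer than $k^2$ independent chain reports, so the total privacy loss is at most $80k^5\delta=\epsilon$.

*The case $m\ge q$: estimation.* Set $Y_{\alpha\beta}=0$ on inadmissible sequences, where $W$ also vanishes. For distinct items $j_1,\dots,j_b$, define

$$
Z=\sum_{\mathcal P}\lambda^{|\mathcal P|-1}(q-1)^{b-|\mathcal P|}\delta^{-|\mathcal P|}\prod_{[\alpha,\beta]\in\mathcal P}Y_{\alpha\beta}(j_\alpha,\dots,j_\beta),
$$

where $\mathcal P$ runs over the partitions of $[b]$ into intervals. Given the layers, the mean of $Z$ is

$$
\prod_{l=1}^{b-1}\big[\lambda A^l_{j_l}B^l_{j_{l+1}}+(q-1)L^l_{j_lj_{l+1}}\big].
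$$

By Lemma 2 and the independence of the layers, $\mathbb E[Z\mid\phi]=\mathbf 1\{\phi(j_1)<\dots<\phi(j_b)\}$.

A summand with $|\mathcal P|=p$ vanishes unless $b-p$ color coincidences occur in distinct layers. This event has probability $q^{-(b-p)}$, so the summand has second moment at most $\lambda^{2(p-1)}q^{b-p}\delta^{-2p}$. We have $\lambda\le e\log(1+m/(q-1))\le e\Lambda$ and $q\asymp\epsilon^{-2}$. Therefore both $\mathbb E[Z^2\mid\phi]$ and $|Z|$ are $O(\epsilon^{-2b}\Lambda^{2(b-1)})$.

To estimate $\chi_\tau(\phi_I)$, multiply these estimators over the nontrivial cycles of $\tau$, using a different chain report for each cycle. The factors are independent given $\phi$. The product is therefore unbiased, with second moment and absolute value $O(V_\tau)$.

In both cases, combining the estimators with coefficients $f_\tau$ and adding $f_{\mathrm{id}}$ gives $Z_{f,I}$. ∎

The lower bounds use two standard testing facts (Tsybakov, 2009, Theorems 2.2 and 2.5). In each, $c>0$ is an absolute constant.

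- **(T1)** Suppose two laws of the data have KL divergence at most $1/2$ and real parameters that differ by $d$. Then every estimator has mean squared error at least $cd^2$ under one of them.
- **(T2)** Suppose laws $\mathbb P_0,\dots,\mathbb P_J$ with $J\ge2$ have parameters at pairwise distance at least $d$, and $J^{-1}\sum_{l\ge1}\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le(\log J)/16$. Then every estimator has mean squared distance at least $cd^2$ from the parameter under one of them.

**Proof of Lemma 4:** Choose a maximal $\tau$ with $r(\tau)=r(f)=r$. Put the items of $I$ in the first $k$ positions in the order $\Pi_\tau$, and keep the other items fixed. For $\gamma\in[0,1]$, let $P_\gamma$ be the resulting law when the signs $\sigma_1,\dots,\sigma_r$ have probabilities $2^{-r}(1+\gamma\prod_l\sigma_l)$. By (2),

$$
|\theta_{f,I}(P_\gamma)-\theta_{f,I}(P_0)|=\gamma|D_\tau f|\gtrsim\gamma .
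$$

Reveal the order of the blocks, which can only increase KL divergence. Each comparison then depends on at most one sign, and each sign affects at most $k-1$ comparisons. The Mallows normalizing constant does not depend on the input. So the probability of an output $y$ has the form $M(y)\prod_l(1+\beta_l(y)\sigma_l)$, where

$$
|\beta_l(y)|\le\tanh\frac{(k-1)\epsilon}{2(m-1)}\le\frac{k\epsilon}m .
$$

Averaging over the signs gives $M(y)(1+\gamma\prod_l\beta_l(y))$. Since $\mathrm{KL}\le\chi^2$, the $n$ reports under $P_\gamma$ and $P_0$ have divergence at most $n\gamma^2(k\epsilon/m)^{2r}$. Take the largest $\gamma\le1$ for which this is at most $1/2$, and apply (T1). ∎

**Proof of Lemma 5:** We compare $\mu$ with a mixture of product measures. This is in the spirit of correlation rounding (Raghavendra and Tan, 2012), but we use a martingale decomposition in place of an entropy argument.

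The marginal densities of $\mu$ are bounded and $\|\cdot\|_\square\le\|\cdot\|_2$, so both sides are continuous in $H\in L^2$. We may therefore assume that $H$ is a linear combination of tensor products of finitely many bounded, orthonormal, mean-zero functions $e_1,\dots,e_d$. All vectors and tensors below carry the Euclidean norm.

Integrate out the coordinates outside $\bigcup_a\Omega_a$, which preserves (1). Order the remaining coordinates block by block. Let $\mathcal F_a$ be generated by the first $a$ blocks, and let $p_i$ be the conditional density of $x_i$ given all earlier coordinates. By (1), $e^{-\epsilon}\le p_i\le e^\epsilon$, so $\|p_i-1\|_\infty\le2\epsilon$.

Let $\xi_i=(e_l(x_i))_{l\le d}$, and let $g_i$ be its conditional mean given the earlier coordinates. The entries of $g_i$ are $\int e_l(p_i-1)$, so Bessel's inequality gives $\|g_i\|\le2\epsilon$. Put

$$
X_a=(\xi_i)_{i\in\Omega_a},\qquad G_a=(g_i)_{i\in\Omega_a},\qquad R=2\epsilon\sqrt N .
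$$

Then $\|G_a\|\le R$. The vectors $\xi_i-g_i$ are martingale differences and $p_i\le4$. Hence every deterministic $z=(z_i)$ satisfies

$$
\mathbb E\big[\langle z,X_a-G_a\rangle^2\mid\mathcal F_{a-1}\big]\le\sum_{i\in\Omega_a}\mathbb E\big[\langle z_i,\xi_i\rangle^2\mid\mathcal F_{a-1}\big]\le4\|z\|^2 .
$$

For a bounded scalar random variable $w$, Cauchy–Schwarz now gives $\|\mathbb E[(X_a-G_a)w\mid\mathcal F_{a-1}]\|^2\le4\,\mathbb E[w^2\mid\mathcal F_{a-1}]$. Summing over the entries of a bounded random tensor $W$ yields

$$
\big\|\mathbb E[(X_a-G_a)\otimes W\mid\mathcal F_{a-1}]\big\|\le2\operatorname{ess\,sup}\|W\| .\tag{4}
$$

Define

$$
T_a=\mathbb E[X_a\otimes\dots\otimes X_s\mid\mathcal F_{a-1}],\qquad U_a=\mathbb E[G_a\otimes\dots\otimes G_s\mid\mathcal F_{a-1}].
$$

We claim that, almost surely,

$$
\|T_a-U_a\|\le R(R+2)^{s-a}-R^{s-a+1}.\tag{5}
$$

For $a=s$ we have $T_s=U_s$. Suppose (5) holds at $a+1$. Since $\|U_{a+1}\|\le R^{s-a}$, we get $\|T_{a+1}\|\le R(R+2)^{s-a-1}$. The tower property gives

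$$
T_a-U_a=\mathbb E\big[G_a\otimes(T_{a+1}-U_{a+1})+(X_a-G_a)\otimes T_{a+1}\mid\mathcal F_{a-1}\big].
$$

By (4), its norm is at most $R[R(R+2)^{s-a-1}-R^{s-a}]+2R(R+2)^{s-a-1}$. This proves (5).

Finally, pair the block of a tensor indexed by $I$ with the coefficient tensor of $H$. This defines a linear map into $\mathbb R^{N^s}$ of norm at most $\|H\|_2$. It sends $T_1$ to $(\mathbb E_\mu H(x_I))_I$. It sends $U_1$ to the vector with entries

$$
\mathbb E_\mu\int H(z)\prod_a\big(p_{i_a}(z_a)-1\big)\,dz,
$$

each of absolute value at most $(2\epsilon)^s\|H\|_\square$. Apply the triangle inequality and (5) with $a=1$, and divide by $N^{s/2}$. ∎

**Proof of Lemma 6:** Identify $[0,1)$ with the circle, and let $K\ge3$. For $2\le l\le k$, put $\kappa_l=K^{2(l-k-1)}$ and

$$
h_l(z)=\frac{\mathbf 1\{\kappa_l\le|z|\le K\kappa_l\}}{2z\log K},\qquad|z|\le1/2 .
$$

The function $h_l$ is odd, with $\|h_l\|_1=1$ and $\|h_l\|_\infty\le K^{2k}$. Its total variation is $2/(\kappa_l\log K)$. Since $0\le\int_0^vz^{-1}\sin z\,dz\le2$ for all $v\ge0$, its Fourier coefficients have modulus at most $2/\log K$. So convolution with $h_l$ has norm at most $2/\log K$ on $L^2$. Define

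$$
H_0(x)=\prod_{\text{cycles }(a_1\cdots a_b)\text{ of }\tau}\ \prod_{l=2}^bh_l(x_{a_l}-x_{a_{l-1}}).
$$

*Norms.* We have $\|H_0\|_1=1$ and $\|H_0\|_\infty\le K^{2k^2}$. The integral of $H_0$ against a product of test functions factors over the cycles. Each factor alternates convolutions with multiplications by functions bounded by one. Hence $\|H_0\|_\square\le(2/\log K)^{r(\tau)}$.

*Correlation with $f$.* Draw $x\in[0,1)^k$ from the density $|H_0|$. The leading scores $x_{a_1}$ of the cycles, fixed points included, are independent and uniform. The increments $x_{a_l}-x_{a_{l-1}}$ are independent of them and of each other, and have uniform signs. The product of these signs is the sign of $H_0(x)$.

Within a cycle, each increment exceeds in absolute value the sum of the absolute values of all earlier ones. All scores of a cycle lie within $2/K$ of its leading score. With probability $1-O(1/K)$, the leading scores are at distance more than $5/K$ from each other and from $0$ and $1$. This event is symmetric in the leading scores and independent of the increments. Conditionally on it, $\pi(x)$ and the signs have the joint law constructed in the proof of Lemma 1. By (2),

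$$
\int H_0(x)f(\pi(x))\,dx=2^{-r(\tau)}f_\tau+O(1/K).
$$

*Centering.* Let $E_a$ denote integration in $x_a$, where $\tau$ moves $a$. If $a$ is the first or last element of its cycle, then $E_aH_0=0$. If $a=a_l$ with $1<l<b$, then $\int h_l=0$ gives

$$
\|E_aH_0\|_1=\|h_l*h_{l+1}\|_1\le\sup_{|z|\le K\kappa_l}\|h_{l+1}(\cdot-z)-h_{l+1}\|_1\le\frac{2K\kappa_l}{\kappa_{l+1}\log K}\le\frac2K .
$$

The function $H_1=\prod_{a:\tau(a)\ne a}(1-E_a)H_0$ is canonical, and $\|H_1-H_0\|_1\le2^{k+1}/K$. Each operator $1-E_a$ at most doubles the $\square$-norm and the supremum norm. For $K$ large enough, $H=H_1/\|H_1\|_1$ therefore has all the stated properties. ∎

**Proof of Theorem 2:** *Upper bounds.* Average $Z_{f,I}$ over the users and clip the average to $[\min f,\max f]$. Theorem 1 gives the pointwise bound. Bernstein's inequality and a union bound over at most $m^k$ tuples give uniform risk $O(v+v^2)$, where $v=V_f\log m/n$. Clipping also bounds this risk by $O(1)$, so it is $O(\min\{1,v\})$.

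*Choice of the perturbation.* Choose a maximal $\tau$ with $V_\tau=V_f$, and write $s=s(\tau)$ and $r=r(\tau)$. For use in Theorem 3, we include a parameter $\zeta\in(0,1]$ on which constants may depend. Here $\zeta=1$ suffices. Take $H$ from Lemma 6 with

$$
K=\max\big\{K_0,\ (\epsilon^2m)^{\zeta/(8k^2)}\big\}.
$$

View $H$ as a function on $[0,1)^k$, and put $\Delta=|\int H(x)f(\pi(x))\,dx|\gtrsim1$. Let $\rho$ be the right-hand side of Lemma 5 evaluated at $N=m/(4k)$. It bounds that right-hand side for all larger $N$. We claim that

$$
\rho^2\lesssim1/V_f .\tag{6}
$$

If $K=K_0$, then $\epsilon^2m\lesssim1$ and the norms of $H$ are bounded. Thus $\rho\lesssim\epsilon m^{-(s-1)/2}\asymp V_f^{-1/2}$. If $K>K_0$, then $\epsilon\sqrt m\ge K^{4k^2}$ and $\log K\gtrsim\Lambda$. Also $\|H\|_2\le(\|H\|_1\|H\|_\infty)^{1/2}\lesssim K^{k^2}$. Therefore

$$
\rho\lesssim\epsilon^s\Big((\log K)^{-r}+\frac{K^{k^2}}{\epsilon\sqrt m}\Big)\lesssim\epsilon^s\Lambda^{-r},
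$$

which proves (6).

*The hypotheses.* Fix $k$ disjoint blocks of $N_0=\lfloor m/k\rfloor$ items, and let $1\le J\le\lceil N_0/2\rceil$. Choose disjoint tuples $I_1,\dots,I_J$ uniformly at random, each with its $a$-th item in the $a$-th block. For $\gamma\in[0,1]$, define the density

$$
p_\gamma=\tfrac12\big(1+|H|+\gamma H\big)\ge\tfrac12\qquad\text{on }[0,1)^k .
$$

Under $P_0$, the scores of each tuple have density $p_0$ and all other scores are uniform, with all these components independent. Under $P_l$, the density for $I_l$ alone is changed to $p_\gamma$. Rankings are obtained by sorting the scores, with ties broken in a fixed order. The vectors $(\theta_{f,I}(P_l))_I$ for $0\le l\le J$ are at pairwise supremum distance at least $\gamma\Delta/2$.

*The divergence.* Fix a protocol, its public randomness, a user and an index $l$. Condition on the tuples other than $I_l$. Integrate their scores out of the user's channel to obtain a channel $\bar Q(y\mid x)$ on the remaining scores. Put

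$$
M(y)=\int\bar Q(y\mid x)\,dx,\qquad\mu_y=\bar Q(y\mid\cdot)/M(y).
$$

For $M(y)>0$, the density $\mu_y$ satisfies (1) and does not depend on $I_l$.

Under $P_0$, the report has density at least $M(y)/2$. Its densities under $P_l$ and $P_0$ differ by $\frac\gamma2M(y)\,\mathbb E_{\mu_y}H(x_{I_l})$. Using $\mathrm{KL}\le\chi^2$, the divergence for this user is at most

$$
\frac{\gamma^2}2\int M(y)\big(\mathbb E_{\mu_y}H(x_{I_l})\big)^2\,dy .
$$

The tuple $I_l$ is uniform on a product of blocks of size $N_0-J+1\ge m/(4k)$. By Lemma 5, the average of this bound over $I_l$ is at most $\gamma^2\rho^2/2$.

Now sum over the users, and average over the public randomness, the other tuples and $l$. Some deterministic choice of $I_1,\dots,I_J$ then satisfies

$$
\frac1J\sum_{l=1}^J\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le\frac{n\gamma^2\rho^2}2,
$$

where $\mathbb P_l$ is the joint law of the reports and the public randomness under $P_l$.

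*Conclusion.* For the pointwise risk, take $J=1$ and $\gamma^2=\min\{1,1/(n\rho^2)\}$, and apply (T1) and (6).

For the uniform risk, take $J=\lceil N_0/2\rceil$. If $J\ge2$, then $\log J\gtrsim\log m$, and (T2) with $\gamma^2=\min\{1,\log J/(8n\rho^2)\}$ gives the claim. If $J=1$, then $m<3k$, and the claim follows from $\mathcal R_{\rm unif}\ge\mathcal R_{\rm pt}$. ∎

**Proof of Theorem 3:** We use the factorization of the transcript density, a standard device for interactive lower bounds (see Duchi and Rogers, 2019). Take $H$, $\rho$, $\Delta$ and the $k$ blocks from the preceding proof, with the given $\zeta$. Then

$$
\|H\|_\infty^2\lesssim K^{4k^2}\lesssim(1+\epsilon^2m)^\zeta\le n/V_f .
$$

Set $\gamma^2=c_1V_f/n$, where $c_1=c_1(f,\zeta)$ is small enough that $\gamma\|H\|_\infty\le1/2$ and $n\gamma^2\rho^2\le1/2$.

Under the null hypothesis, all scores are independent and uniform. Under the alternative indexed by a tuple $I$, each user's scores have density $1+\gamma H(x_I)$. The value of $\theta_{f,I}$ changes by $\gamma\Delta$ in absolute value.

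Regard $Q_u$ as a function of the scores, and put

$$
M_u(y)=\int Q_u(y\mid x)\,dx,\qquad\mu_{u,y}=\frac{Q_u(y\mid\cdot)}{M_u(y)},\qquad z_{u,I}(y)=\gamma\,\mathbb E_{\mu_{u,y}}H(x_I).
$$

The transcript has density $\prod_uM_u$ under the null and $\prod_uM_u(1+z_{u,I})$ under the alternative. Perturbing user $u$ alone also gives a probability density, so $\mathbb E_0z_{u,I}=0$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_I)\le\sum_u\mathbb E_0z_{u,I}^2 .
$$

Each $\mu_{u,y}$ satisfies (1), and the null does not depend on $I$. By Lemma 5, the average of the right-hand side over $I$ in the product of the blocks is at most $n\gamma^2\rho^2\le1/2$. Choose a tuple with divergence at most $1/2$ and apply (T1). ∎

**Proof of Corollary 1:** For $\tau\ne\mathrm{id}$, let $\hat\theta_{\tau,I}$ be the estimator from Theorem 2 for $\chi_\tau$, and put $\omega_\tau^2=\min\{1,V_\tau\log m/n\}$. For a distribution $P'$ on rankings, define

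$$
d(P')=\max_{\tau\ne\mathrm{id}}\max_I\ \omega_\tau^{-1}\big|\hat\theta_{\tau,I}-\theta_{\chi_\tau,I}(P')\big| .
$$

Let $\hat P$ minimize $d$ over the compact set of such distributions. Theorem 2 gives $\mathbb E\,d(P)^2\lesssim1$. Since $d(\hat P)\le d(P)$, we have

$$
|\theta_{\chi_\tau,I}(\hat P)-\theta_{\chi_\tau,I}(P)|\le2\omega_\tau d(P)
$$

for all $\tau\neq\mathrm{id}$ and all $I$. Expanding $f$ in the basis bounds the uniform risk of $\hat P$ by a constant times $\min\{1,V_f\log m/n\}$. By Theorem 2, this is of order $\mathcal R_{\rm unif}$. ∎
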